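# Reinforcement and Conditionally I.I.D. Models: A Quadratic de Finetti Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Lanzani [2026] show that forecasts over $T$ periods come from a conditionally i.i.d. (CIID) model exactly when they are exchangeable, satisfy reinforcement, and have a completely positive moment tensor of order $T$. We determine how much of this conclusion survives when complete positivity is replaced by positive semidefiniteness of the two-period forecast matrix at each history. For any finite number of outcomes, the first $k$ periods are then within total variation distance $O((k/T)^2)$ of a CIID model. This squares the Diaconis–Freedman rate and is sharp in both $k$ and $T$. With two outcomes the matrix condition is ordinary reinforcement. With three or more, ordinary reinforcement leaves the rate at $k/T$. We also bound the distance under tests that look $s$ periods ahead, sharply for binary outcomes, and obtain a version of Pólya's theorem with a square-root degree bound.

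## 1 Introduction

An agent who is learning about a fixed i.i.d. process holds exchangeable beliefs, but over a finite horizon the converse fails. Fudenberg and Lanzani [2026] identify what is missing. Their main theorem says that one-step-ahead forecasts over $T$ periods have a CIID representation if and only if they are exchangeable, satisfy reinforcement (seeing an outcome does not make it less likely), and generate a completely positive tensor of order $T$.

The first two conditions compare a few forecasts at a time and have a behavioral meaning. The third involves all the forecasts at once. Even for $T=2$ it is NP-hard to check (Dickinson and Gijben, 2014), and with five or more outcomes it has no semidefinite description (Bodirsky, Kummer, and Thom, 2026). If it is dropped, the available guarantee is that of Diaconis and Freedman [1980]: with $n$ outcomes, the first $k$ periods are within distance $nk/T$ of a CIID model.

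This paper replaces complete positivity by a condition of the same kind as the first two. *Strong reinforcement* asks that any payoff be nonnegatively correlated with the subsequent forecast of that payoff. It amounts to an eigenvalue test on one $n\times n$ matrix at each history. Our main result is that exchangeable forecasts that pass this test are within $C_n(k/T)^2$ of a CIID model over the first $k$ periods, where $C_n$ grows polynomially in $n$. No full-support or nondegeneracy assumption is needed.

The rate cannot be improved, even if every one of these matrices is completely positive. Nor can the hypothesis be relaxed to ordinary reinforcement when $n\ge3$.

We then consider tests that impose complete positivity on windows of $s$ periods, so that $s=T$ is the condition of Fudenberg and Lanzani. With binary outcomes the worst-case distance has exact order $(k/T)^{\lfloor s/2\rfloor+1}$. For $n\ge3$ and $s\ge4$ we locate the exponent to within one, but do not determine it.

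**Related work** Fortini, Ladelli, and Regazzini [2000] characterize exchangeability through predictive distributions. The results closest to ours are Theorem 4 of Fudenberg and Lanzani [2026] and the bound of Diaconis and Freedman [1980], both stated in Section 2.

Quadratic rates are known under stronger positivity assumptions. Navascués, Owari, and Plenio [2009] obtain one for symmetric quantum extensions with positive partial transpose. Fang and Fawzi [2021] and Slot [2022] obtain them for sum-of-squares hierarchies on the sphere and the simplex. These three results use matrices whose size grows with the horizon, and they concern a marginal or polynomial of fixed order. Our matrices have size $n$, and our constant does not depend on $k$. Recent work in these areas includes Taveira Blomenhofer et al. [2026], Jeronimo, Wu, and Xu [2026], and *The Power of PPT* [2026]. Our test is dual to the hierarchy of Peña, Vera, and Zuluaga [2007], studied recently by Vargas, Vera, and Dickinson [2025]. We know of no earlier quadratic rate for that hierarchy.

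The proofs borrow several ideas. Controlling the cubic part of a nonnegative function by its quadratic part comes from Fefferman and Phong [1978]. Conditioning on an initial block is familiar from information-theoretic de Finetti theorems such as Brandão and Harrow [2017]. Estimates of elementary symmetric polynomials are applied to exchangeable laws by Han and Niles-Weed [2024], and signed mixing measures by Kerns and Székely [2006].

## 2 The Model

The outcomes are $Y=\{1,\dots,n\}$ with $n\ge2$, the horizon is $T\ge2$, and $\Delta=\Delta(Y)$. A forecast $\mathbf q$ specifies $q^{(h)}\in\Delta$ at each history $h$ of length $|h|<T$. Multiplying forecasts along $h$ gives its probability $P(h)$. Conditions on forecasts are imposed only at histories of positive probability. For $h=(h_1,\dots,h_t)$, write $\theta^h=\theta_{h_1}\cdots\theta_{h_t}$.

**Definition 1.** For $1\le k\le T$, the *$k$-period distance from CIID* is
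$$\delta_k(\mathbf q)=\min_{\mu\in\Delta(\Delta)}\ \frac12\sum_{h\in Y^k}\Big|P(h)-\int\theta^h\,d\mu(\theta)\Big| .$$
The forecast has a *CIID representation* if $\delta_T(\mathbf q)=0$.

The distance also controls the forecasts themselves. By the triangle inequality, in each of the first $k$ periods the expected $\ell_1$ distance between the agent's forecast and that of a Bayesian with the minimizing prior is at most $4\delta_k(\mathbf q)$.

For $|h|\le T-2$, the *forecast matrix* $M(h)$ has entries $M_{ij}(h)=q^{(h)}_jq^{(h,j)}_i$.

**Definition 2.** Forecast $\mathbf q$ is *exchangeable* if $q^{(h)}$ depends only on the outcome counts in $h$ (count sufficiency) and every $M(h)$ is symmetric (pairwise exchangeability). It satisfies *reinforcement* if $q_i^{(h,i)}\ge q_i^{(h)}$ for all $h$ and $i$.

Adjacent transpositions generate all permutations, so $\mathbf q$ is exchangeable exactly when $P$ is permutation invariant.

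**Theorem A** (Fudenberg and Lanzani, 2026, Theorem 4)**.** *A forecast has a CIID representation if and only if it is exchangeable, satisfies reinforcement, and the tensor $(P(h))_{h\in Y^T}$ is completely positive, that is, a finite sum of $T$-th tensor powers of nonnegative vectors.*

**Theorem B** (Diaconis and Freedman, 1980)**.** *Every exchangeable forecast has $\delta_k(\mathbf q)\le nk/T$.*

## 3 Strong Reinforcement

### 3.1 Necessary conditions

**Definition 3.** Forecast $\mathbf q$ satisfies *strong reinforcement* if for every $h$ with $|h|\le T-2$ and every payoff vector $u\in\mathbb R^n$,
$$\sum_{i\in Y}q_i^{(h)}u_i\,\big(q^{(h,i)}\cdot u\big)\ \ge\ \big(q^{(h)}\cdot u\big)^2. \tag{1}$$

For an exchangeable forecast, the difference between the two sides is the covariance between the next payoff and the ensuing forecast of the payoff after it.

**Lemma 1.** *An exchangeable forecast satisfies strong reinforcement if and only if every $M(h)$ is positive semidefinite. This condition is necessary for a CIID representation. It implies reinforcement, and is equivalent to it when $n=2$.*

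*Proof.* The left side of (1) is $u^\top M(h)u$, so (1) implies positive semidefiniteness. Since $M(h)\mathbf 1=q^{(h)}$, the difference between the two sides is $\bar u^\top M(h)\bar u$ with $\bar u=u-(q^{(h)}\cdot u)\mathbf 1$. This gives the converse. In a CIID model $M(h)$ is the posterior mean of $\theta\theta^\top$. Reinforcement is (1) for indicators of single outcomes, and when $n=2$ every $u$ is an affine function of such an indicator. □

Strong reinforcement is not sufficient for an exact representation.

**Example 1.** Let $n=2$ and $T\ge4$. The agent entertains the hypotheses $\theta_1=1/4$ and $\theta_1=3/4$, and weights each sequence by its likelihood under whichever fits better. A sequence with $j$ ones thus has probability proportional to $\max\{3^j,3^{T-j}\}$. This is log-convex in $j$, and summing out later periods preserves log-convexity, so every $M(h)$ is positive semidefinite. After $T-2$ ones, the last two outcomes are i.i.d. with $\theta_1=3/4$, so a representing prior would be supported on $\theta_1\in\{0,3/4\}$. By symmetry it would also be supported on $\{1/4,1\}$, which is impossible.

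### 3.2 The quadratic bound

**Theorem 1.** *There are constants $C_n$, bounded by a polynomial in $n$, and an absolute constant $c_0>0$ with the following properties.*

*(i) If $\mathbf q$ is exchangeable and satisfies strong reinforcement, then*
$$\delta_k(\mathbf q)\le C_n\,(k/T)^2\qquad\text{for all }1\le k\le T.$$

*(ii) For all $n\ge2$ and $4\le k\le T$, some such forecast has $\delta_k(\mathbf q)\ge c_0(k/T)^2$.*

In the examples for part (ii), every $M(h)$ is completely positive. So although positive semidefiniteness is weaker than complete positivity when $n\ge5$, the difference does not affect the order of the worst-case distance.

With binary outcomes, the hypotheses of part (i) are just those of Theorem A with complete positivity deleted. With more outcomes, it matters that reinforcement applies to all payoffs.

**Proposition 1.** *There is an absolute constant $c_1>0$ such that for all $n\ge3$ and $2\le k\le T$, some exchangeable forecast satisfies reinforcement and has $\delta_k(\mathbf q)\ge c_1k/T$.*

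To prove these results we pass from forecasts to polynomials. An exchangeable $P$ determines a unique linear functional $L$ on polynomial functions on $\Delta$ of degree at most $T$, with $L(\theta^h)=P(h)$. The continuation after $h$ has functional $L_h(g)=L(\theta^hg)/P(h)$. By Lemma 1, strong reinforcement says that
$$L(\theta^h\ell^2)\ge0\quad\text{for all affine }\ell\text{ and all }|h|\le T-2. \tag{2}$$

Call $f=\sum_{h\in Y^k}\varphi(h)\theta^h$ a *$k$-test* if $|\varphi|\le1$ and $f\ge0$ on $\Delta$. A $k$-test is a bounded bet with nonnegative value under every i.i.d. model, and $L(f)$ is its value to the agent.

**Lemma 2.** *If $\mathbf q$ is exchangeable, then $\delta_k(\mathbf q)\le\sup_f\,[-L(f)]\le2\delta_k(\mathbf q)$, where $f$ ranges over $k$-tests.*

The proof of Theorem 1(i) conditions on the first half of the sample and expands a test around the current forecast. Terms of degree $j$ then contribute at most order $(k/T)^{j/2}$, so only the cubic Taylor polynomial matters. Its cubic term is controlled by two facts. Because the test is nonnegative, its cubic coefficients are small in directions where its quadratic part is small. Because of (2), the agent's third moments are small in directions where her second moments are small. Completing the square leaves an error of fourth order. Outcomes with forecast probability of order $1/T$ are brought into the same argument by a square-root change of variables.

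## 4 Tests That Use More than Two Periods

**Definition 4.** For $2\le s\le T$, an exchangeable forecast is *$s$-locally CIID* if after every history of length at most $T-s$, the law of the next $s$ outcomes is a mixture of i.i.d. laws.

Equivalently, each of these conditional tensors of order $s$ is completely positive. The case $s=T$ is the condition in Theorem A. Clearly $\delta_k(\mathbf q)=0$ for $k\le s$. The next result covers longer blocks.

**Theorem 2.** *Let $2\le s\le T$ and $r=\lfloor s/2\rfloor$. There are positive constants $C_{n,s}$ and $c_s$ such that, for all $k\le T$:*

*(i) Every $s$-locally CIID forecast has $\delta_k(\mathbf q)\le C_{n,s}(k/T)^{r}$.*

*(ii) If $n=2$ or $s\le3$, every such forecast has $\delta_k(\mathbf q)\le C_{n,s}(k/T)^{r+1}$.*

*(iii) If $k\ge2r+2$, some such forecast has $\delta_k(\mathbf q)\ge c_s(k/T)^{r+1}$.*

Part (i) follows from a Taylor expansion, while the additional power in part (ii) comes from completing a square. That gain is not available in general.

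**Proposition 2.** *Let $s\ge4$ be even and $n\ge2s+3$. There is $c_s'>0$ such that for all large $T$, some $s$-locally CIID forecast has $\delta_{2s-2}(\mathbf q)\ge c_s'\,T^{-(s+1)/2}$.*

Thus $s=2$ is the only even window length at which the binary rate holds for every number of outcomes.

## 5 Applications

### 5.1 Detecting Failures of Complete Positivity

Theorem 1(i) bounds how long a departure from CIID can remain hidden from two-period comparisons.

**Corollary 1.** *Suppose an exchangeable forecast over $k$ periods is at distance $\delta>0$ from CIID. Every exchangeable continuation of it to a horizon $T>k\sqrt{C_n/\delta}$ has a history at which $M(h)$ has a negative eigenvalue.*

Theorem B, which uses exchangeability alone, gives the horizon $nk/\delta$.

### 5.2 Certificates of Positivity

**Corollary 2.** *Let $F=\sum_{h\in Y^k}\varphi(h)\theta^h$, with $|\varphi|\le1$ and $F\ge\lambda>0$ on $\Delta$. If $T\ge\max\{k,2\}$ and $T>k\sqrt{2C_n/\lambda}$, then*
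$$(\theta_1+\dots+\theta_n)^{T-k}F=\sum_{h\in Y^{T-2}}\theta^hQ_h(\theta)+\sum_{h\in Y^T}a_h\theta^h$$
*for some positive semidefinite quadratic forms $Q_h$ and numbers $a_h\ge0$.*

Without the $Q_h$ this is Pólya's theorem, for which Powers and Reznick [2001] give the bound $T>k(k-1)/(2\lambda)$. For fixed $n$ and $k\ge4$, Theorem 1(ii) and Lemma 2 show that the order $k/\sqrt\lambda$ is optimal. For $k=2$ these are the certificates of Peña, Vera, and Zuluaga [2007], so their hierarchy converges at rate $O(1/T^2)$ for fixed $n$.

## 6 Discussion

Theorem A separates CIID forecasts from all others, using a condition on the entire joint law. Theorem 1 shows what an analyst can conclude from adjacent forecasts alone. If they are exchangeable and reinforce every payoff, the early periods are explained by a CIID model up to an error of order $(k/T)^2$, and no smaller order can be guaranteed.

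Two questions remain open. We have not optimized the dependence of $C_n$ on $n$. And for $n\ge3$ and $s\ge4$, Theorem 2 and Proposition 2 leave a gap between the upper and lower exponents.

## A Appendix

Throughout, $d\ge2$ is an even integer, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|_d$ is the $L^d$ norm of a random variable. For a multi-index, $|\alpha|$ is its total degree. Square roots of vectors are taken coordinatewise. In Sections A.2, A.4 and A.5, $C$ denotes a constant that may change from line to line, depends only on $n$ and $d$, and for fixed $d$ is bounded by a polynomial in $n$.

### A.1 Proof of Lemma 2

Write $g_\varphi=\sum_{h\in Y^k}\varphi(h)\theta^h$. The CIID laws on $Y^k$ form a compact convex set, so the minimax theorem gives
$$\delta_k(\mathbf q)=\max_{\varphi:Y^k\to[0,1]}\Big[\min_\Delta g_\varphi-L(g_\varphi)\Big].$$
Since $g_\varphi-\min_\Delta g_\varphi$ is a $k$-test, the first inequality follows. For the second, let $\mu$ attain $\delta_k(\mathbf q)$. Every $k$-test satisfies $-L(f)\le\int f\,d\mu-L(f)\le2\delta_k(\mathbf q)$. □

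### A.2 Moment estimates

In the next two lemmas, $L$ is the functional of an exchangeable law on $Y^m$, and $b\in\Delta$ is the empirical frequency of the $m$ outcomes. For $c\in\Delta$, set
$$D_c=|\sqrt b-\sqrt c|^2+1/m .$$

**Lemma A.1.** *Let $m\ge\max\{k,d\}$. Let $c\in\Delta$ and $\eta\in[1/m,1/k]$ satisfy $c_n\ge1/n$ and $\|D_c\|_d\le C\eta$. Put $\varepsilon=k\eta$ and, for $i<n$,*
$$v_i=\theta_i-c_i,\qquad \sigma_i=\sqrt{\eta(c_i+\eta)},\qquad x_i=\frac{kv_i}{\sqrt{1+kc_i}} .$$
*Expand a $k$-test as $f=\sum_\alpha f_\alpha x^\alpha$, and let $f_{<d}$ be the part of degree less than $d$. Then:*

*(i) $|f_\alpha|\le C$ for $|\alpha|<d$, and $|f-f_{<d}|\le C|x|^d$ on $\Delta$.*

*(ii) $|L(v^\alpha)|\le C\sigma^\alpha$ and $|L(x^\alpha)|\le C\varepsilon^{|\alpha|/2}$ for $|\alpha|\le d$.*

*(iii) $|L(f-f_{<d})|\le C\varepsilon^{d/2}$.*

*Proof.* We use the following fact about finite sums twice:
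$$\text{if }\Big|\sum_{j\ge0}a_j\Big|\le1\text{ and }|a_j|\le u^j\text{ for all }j,\text{ then }\Big|\sum_{j\ge d}a_j\Big|\le(d+1)(2u)^d. \tag{3}$$
For $u\le1/2$, sum the geometric series. For $u>1/2$, bound the tail by $1+\sum_{j<d}u^j$.

*Step 1: Coefficients.* Let $x$ be complex with all $|x_i|\le\rho$, and put $v_n=-\sum_{i<n}v_i$. Since $\sum_i\theta_i=1$,
$$|f|\le\Big(\sum_i|\theta_i|\Big)^k\le\exp\Big(k\sum_i(|\theta_i|-\operatorname{Re}\theta_i)\Big),\qquad |\theta_i|-\operatorname{Re}\theta_i\le\min\Big\{2|v_i|,\frac{|v_i|^2}{2c_i}\Big\}.$$
An index $i<n$ contributes at most $\rho^2$ to the exponent if $kc_i\ge1$, and at most $3\rho$ otherwise. The index $n$ contributes at most $n^3\rho^2$, because $|v_n|^2\le2n^2\rho^2/k$. Hence $|f|\le\exp(3n\rho+2n^3\rho^2)$. Cauchy's estimate with $\rho^2=j/n^3$ gives
$$|f_\alpha|\le(e^{10}n^3/j)^{j/2}\qquad(|\alpha|=j\ge1). \tag{4}$$
Also $|f_0|\le1$, and there are at most $n^j$ monomials of degree $j$. So the degree-$j$ part $f_j$ satisfies $|f_j(x)|\le(C|x|)^j$. Since $|f|\le1$ on $\Delta$, (3) gives (i).

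*Step 2: Sampling without replacement.* Conditional on $b$, the outcomes are a uniformly random ordering of a fixed list. Let $L^b$ be the functional of this conditional law, so that $L=\mathbb E\,L^b$.

Fix $\tau>0$ and put $R_i=\sqrt{\tau(c_i+\tau)}$ and $V=D_c/\tau$. Let $\ell=\sum_{i<n}z_iv_i/R_i$, where the $z_i$ are complex of modulus one. Let $a_t$ be the value of $\ell$ at the vertex of $\Delta$ given by the $t$-th item of the list. Then
$$L^b(\ell^j)=e_j(a_1,\dots,a_m)\Big/\binom mj,$$
where $e_j$ is the elementary symmetric polynomial. We have
$$(b_i-c_i)^2+(b_i+c_i)/m\le2D_c(b_i+c_i),\qquad b_i+c_i\le3c_i+2D_c\le3(c_i+\tau)(1+V).$$
By the Cauchy–Schwarz inequality,
$$\frac1{m^2}\Big(\Big|\sum_ta_t\Big|^2+\sum_t|a_t|^2\Big)\le n\sum_{i<n}\frac{(b_i-c_i)^2+(b_i+c_i)/m}{R_i^2}\le6n^2V(1+V)=:W^2 .$$
Since $|1+a|\le\exp(\operatorname{Re}a+|a|^2/2)$, it follows that
$$\Big|\prod_t(1+\zeta a_t)\Big|\le\exp\big(mW|\zeta|+m^2W^2|\zeta|^2/2\big).$$
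Apply Cauchy's estimate on $|\zeta|=\sqrt j/(mW)$ and use $\binom mj\ge(m/j)^j$. This gives $|L^b(\ell^j)|\le(e^2\sqrt j\,W)^j$. The coefficient of $z^\alpha$ in $L^b(\ell^j)$ is $(j!/\alpha!)L^b(v^\alpha)/R^\alpha$, so Cauchy's estimate in $z$ yields
$$|L^b(v^\alpha)|\le R^\alpha\,(e^2\sqrt j\,W)^j\qquad(1\le|\alpha|=j\le m). \tag{5}$$

*Step 3: Two choices of $\tau$.* With $\tau=\eta$ we have $R_i=\sigma_i$ and $\|V\|_d\le C$. Taking expectations in (5) gives the first bound in (ii). The second follows because $k\sigma_i/\sqrt{1+kc_i}\le\sqrt\varepsilon$.

With $\tau=1/k$ we have $v_i/R_i=x_i$ and $\|V\|_d\le C\varepsilon$. By (4) and (5), $|L^b(f_j)|\le(CW)^j$ for all $j$. Since $|L^b(f)|\le1$, (3) gives $|L^b(f-f_{<d})|\le CW^d$. Finally $\mathbb E\,W^d\le C\varepsilon^{d/2}$, because $\varepsilon\le1$. This proves (iii). □

**Lemma A.2.** *In the setting of Lemma A.1, let $d=2r+2$ with $r\ge1$ and $m\ge4r$. Suppose $L(\theta^hg^2)\ge0$ whenever $|h|=m-2r$ and $\deg g\le r$. Then*
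$$L(gv^\alpha)^2\le C\sigma^{2\alpha}L(g^2)\qquad(\deg g\le r,\ |\alpha|=r+1), \tag{6}$$
$$L(\theta_iv_j)^2\le C\eta\,\sigma_j^2L(\theta_i)\qquad(i,j<n,\ c_i=0). \tag{7}$$

*Proof.* Let $m'=m-2r$. For $h\in Y^{m'}$, let $Z(h)$ be the frequency of $j$ in $h$ minus $c_j$. On $\Delta$,
$$\sum_h\theta^h=1,\qquad\sum_hZ(h)\theta^h=v_j,\qquad\sum_hZ(h)^2\theta^h=\omega_j:=v_j^2+\frac{\theta_j(1-\theta_j)}{m'} .$$
We have $1/m'\le2\eta$, $\sigma_j\ge\eta$ and $\sigma_j^2\ge\eta c_j$. So $\omega_j/\sigma_j^2$ is a quadratic in $v_j/\sigma_j$ whose coefficients are at most 2 in absolute value. By Lemma A.1(ii),
$$|L(v^\gamma\omega_j)|\le C\sigma^\gamma\sigma_j^2\qquad(|\gamma|\le2r).$$
Write $v^\alpha=v^\beta v_j$. Apply Cauchy–Schwarz to each positive semidefinite form $(g,g')\mapsto L(\theta^hgg')$, and then to the sum over $h$:
$$|L(gv^\alpha)|\le\sum_h|Z(h)|\,L(\theta^hg^2)^{1/2}L(\theta^hv^{2\beta})^{1/2}\le L(g^2)^{1/2}L(v^{2\beta}\omega_j)^{1/2}.$$
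This proves (6). Similarly, $L(\theta^h\theta_i)\ge0$ gives $L(\theta_iv_j)^2\le L(\theta_i)L(\theta_i\omega_j)$. When $c_i=0$ we have $\theta_i=v_i$ and $\sigma_i=\eta$, which proves (7). □

**Lemma A.3.** *Consider $2m$ exchangeable outcomes. Let $h$ be the first $m$, let $b$ be the frequency of the last $m$, and let $q=q^{(h)}=\mathbb E[b\mid h]$. Then $\eta(h):=\mathbb E[D_q^d\mid h]^{1/d}$ satisfies $\mathbb E\,\eta(h)^{d/2}\le Cm^{-d/2}$.*

*Proof.* Let $a$ be the frequency in $h$, and let $N_i=m(a_i+b_i)$. Given $N_i>0$, the count $ma_i$ is hypergeometric. Hoeffding's [1963] inequality for sampling without replacement gives $\Pr(|ma_i-N_i/2|\ge t\mid N_i)\le2e^{-2t^2/N_i}$. Also
$$m(\sqrt{a_i}-\sqrt{b_i})^2\le4(ma_i-N_i/2)^2/N_i .$$
So the left side exceeds $u$ with probability at most $2e^{-u/2}$, and $\mathbb E|\sqrt a-\sqrt b|^{2d}\le Cm^{-d}$.

The triangle inequality in conditional $L^2$ gives $(\sqrt{q_i}-\sqrt{a_i})^2\le\mathbb E[(\sqrt{b_i}-\sqrt{a_i})^2\mid h]$. Summing over $i$ and using Jensen's inequality, $\mathbb E|\sqrt q-\sqrt a|^{2d}\le Cm^{-d}$. Hence $\mathbb E\,\eta(h)^d\le Cm^{-d}$, and the claim follows by Jensen's inequality. □

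**Reduction to one history.** To prove $\delta_k\le C(k/T)^{d/2}$, put $m=\lfloor T/2\rfloor$. We may assume $m\ge\max\{k,2d\}$, since otherwise $k/T\ge1/(4d)$ and the bound is trivial. Now $L(f)=\sum_{h\in Y^m}P(h)L_h(f)$. By Lemmas 2 and A.3, it suffices to show
$$L_h(f)\ge-C\varepsilon^{d/2},\qquad\varepsilon=k\eta(h), \tag{8}$$
for each $k$-test $f$ and each $h\in Y^m$ of positive probability.

When proving (8), we write $L$ for the functional of the $m$ outcomes after $h$, and $\eta$ for $\eta(h)$. Thus $L(\theta_i)=q_i$ and $\eta=\|D_q\|_d\ge1/m$. We label the outcomes so that $q_n\ge1/n$. Since $L(f)\ge-1$, we may assume $\varepsilon\le1/C$.

### A.3 A lemma on cubic polynomials

**Lemma A.4.** *Let $B\ge1$ and $w_1,\dots,w_N>0$. Let $G=G_0+G_1+G_2+G_3$ be a polynomial on $\mathbb R^N$, with $G_j$ homogeneous of degree $j$. Let $\Lambda$ be a linear functional on polynomials of degree at most three. Suppose that:*

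*(a) $G(y)+|y|^4\ge0$ on the box $\{y:|y_i|\le w_i\text{ for all }i\}$.*

*(b) In absolute value, the coefficient of $y_iy_j$ in $G$ is at most $Bw_iw_j$, and that of $y_iy_jy_l$ is at most $B\min\{w_i,w_j,w_l\}$.*

*(c) $\Lambda(1)=1$, $\Lambda(y_i)=0$, and $\Lambda(y_i^2)\le\min\{B,w_i^2/(8N)\}$.*

*(d) $\Lambda(\ell y_iy_j)^2\le B\Lambda(\ell^2)$ for all $i,j$ and all linear forms $\ell$.*

*Then $\Lambda(G)\ge-C$, where $C$ is bounded by a polynomial in $N$ and $B$.*

*Proof.* In this proof, each $C$ is bounded by a polynomial in $N$ and $B$. By (a), $G_0\ge0$. After adding 1 to $G$, we may assume $G_0=a_0^4$ with $a_0>0$. Define
$$E(y)=a_0^2|y|^2+a_0^4\sum_iy_i^2/w_i^2,\qquad A=G_2+3E .$$
If $E(y)=a_0^4$, then $y$ is in the box and $|y|\le a_0$. Averaging (a) over $\pm y$ gives $G_2(y)\ge-2E(y)$. By homogeneity, $A(y)\ge E(y)\ge a_0^2|y|^2$ for all $y$. Diagonalize $A=\sum_{p=1}^Na_p^2\ell_p^2$ in orthonormal coordinates $\ell_p$, with $a_0\le a_1\le\dots\le a_N$.

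*Claim: if $|y|=1$, $a\ge a_0$ and $A(y)\le a^2$, then $|G_3(y)|\le Ca$.*

Write $y=y'+y''$, where $y''$ keeps the coordinates with $w_i<a$. By (b), $|G_2(y'')|\le Ca^2$. Also $E(y'')\le E(y)\le a^2$. Thus $A(y'')\le Ca^2$, and
$$G_2(y')\le A(y')\le2A(y)+2A(y'')\le Ca^2 .$$
For $0\le t\le a$, the points $\pm ty'$ lie in the box, so (a) gives
$$|tG_1(y')+t^3G_3(y')|\le a_0^4+t^2G_2(y')+t^4\le Ca^4 .$$
Using $t=a$ and $t=a/2$ to eliminate $G_1$, we get $|G_3(y')|\le Ca$. Each monomial of $G_3(y)-G_3(y')$ contains a coordinate with $w_i<a$, so (b) bounds this difference by $Ca$. The claim follows.

By the claim, $|G_3|\le Ca_p$ on the unit sphere of the span of the first $p$ eigenvectors. By polarization, the coefficient of $\ell_i\ell_j\ell_p$ in $G_3$, for $i\le j\le p$, is at most $Ca_p$ in absolute value. Hence $G_3=\sum_pa_p\ell_pQ_p$, where the $Q_p$ are quadratic forms in $y$ with coefficients bounded by $C$. By (d), which in particular gives $\Lambda(\ell_p^2)\ge0$,
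$$|\Lambda(G_3)|\le C\sum_pa_p\Lambda(\ell_p^2)^{1/2}\le C\Lambda(A)^{1/2}.$$
By (c), $\Lambda(G_1)=0$ and $\Lambda(E)\le NBa_0^2+a_0^4/8$. Therefore
$$\Lambda(G)\ge\Big(\tfrac58a_0^4-3NBa_0^2\Big)+\Big(\Lambda(A)-C\Lambda(A)^{1/2}\Big)\ge-C.\qquad\square$$

### A.4 Proof of Theorem 1(i)

We prove (8) with $d=4$. Let $K=160n^5$ and assume $\varepsilon\le K^{-2}$.

*Step 1: Coordinates.* Call $i<n$ *rare* if $q_i<K\eta$, and *common* otherwise. Let $c_i=0$ for rare $i$, let $c_i=q_i$ for common $i$, and let $c_n=1-\sum_{i<n}c_i\ge1/n$. Then
$$D_c\le2D_q+2|\sqrt q-\sqrt c|^2\le2D_q+4nK\eta .$$
So Lemma A.1 applies with this $c$. By (2), Lemma A.2 also applies, with $r=1$.

Introduce $y\in\mathbb R^{n-1}$ by
$$v_i=\sqrt{\eta q_i}\,y_i\quad(i\text{ common}),\qquad v_i=\theta_i=\eta y_i^2\quad(i\text{ rare}).$$
Put $\lambda_i=\sqrt{\varepsilon kq_i/(1+kq_i)}$ for common $i$ and $\lambda_i=\sqrt\varepsilon$ for rare $i$. Then $x_i=\lambda_iy_i$ in the first case and $x_i=(\lambda_iy_i)^2$ in the second.

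Let $w_i=\lambda_i/(n^2\varepsilon)$. On the box $|y_i|\le w_i$, common coordinates have $|v_i|\le q_i/n^2$ and rare ones have $0\le v_i\le1/n^4$. Thus $\sum_{i<n}|v_i|<c_n$, and the box maps into $\Delta$.

*Step 2: The cubic.* Give $x_i$ weight 1 if $i$ is common and weight 2 if it is rare. Let $F$ be the part of $f_{<4}$ of weight at most three. For rare $i$ we have $x_i=kv_i$ and $k\sigma_i=\varepsilon$. So by Lemma A.1(ii), every monomial $x^\alpha$ of $f_{<4}-F$ has $|L(x^\alpha)|\le C\varepsilon^2$. With parts (i) and (iii), this gives
$$|L(f-F)|\le C\varepsilon^2. \tag{9}$$

On the box, $u:=\sqrt\varepsilon\max_i|y_i|\le1$. Moreover $|x_i|\le u$ for common $i$ and $|x_i|\le u^2$ for rare $i$. By Lemma A.1(i), $|f-F|\le C'\varepsilon^2|y|^4$ there, for a polynomially bounded $C'\ge1$.

Let $G=F/(C'\varepsilon^2)$, a polynomial of degree at most three in $y$. Since $f\ge0$ on $\Delta$, it satisfies (a). The coefficient of $y^\gamma$ in $G$ is at most $C\lambda^\gamma/\varepsilon^2$ in absolute value. Since $\lambda_i=n^2\varepsilon w_i$ and $\lambda_i\le\sqrt\varepsilon$, condition (b) holds with $B\le C$.

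*Step 3: The functional.* Define $\Lambda$ on monomials in $y$ of degree at most three as follows. If some rare variable has an odd exponent, the value is zero. Otherwise the monomial is a polynomial in $\theta$, and we apply $L$ to it. Then $\Lambda(1)=1$, $\Lambda(y_i)=0$, and $\Lambda(G)=L(F)/(C'\varepsilon^2)$.

For common $i$,
$$L(v_i^2)=\mathbb E(b_i-q_i)^2-\frac{L(\theta_i(1-\theta_i))}{m}\le\mathbb E\big[D_q(8q_i+2D_q)\big]\le10\eta q_i ,$$
because $L(\theta_i(1-\theta_i))$ is a probability. So $\Lambda(y_i^2)\le10$. Since $kq_i\ge K\varepsilon$ and $K\varepsilon\le1$, we also have $w_i^2\ge K/(2n^4)=80n$. For rare $i$, $\Lambda(y_i^2)=q_i/\eta\le K$ and $w_i^2\ge K^2/n^4\ge8nK$. This verifies (c).

For (d), write $\ell=\ell_0+\sum_{i\text{ rare}}\gamma_iy_i$, where $\ell_0$ involves only common variables. Then
$$\Lambda(\ell^2)=L(\ell_0^2)+\sum_{i\text{ rare}}\gamma_i^2q_i/\eta,$$
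and every term is nonnegative. Note that $\sigma_j^2\le2\eta q_j$ for common $j$. There are four cases.

- If $i$ and $j$ are common, (6) gives $\Lambda(\ell y_iy_j)^2=L(\ell_0y_iy_j)^2\le CL(\ell_0^2)$.
- If $i$ is rare and $j$ is common, (7) gives $\Lambda(\ell y_iy_j)^2=\gamma_i^2L(\theta_iy_j)^2/\eta^2\le C\gamma_i^2q_i/\eta$.
- If $i=j$ is rare, Cauchy–Schwarz and Lemma A.1(ii) give $\Lambda(\ell y_i^2)^2=L(\ell_0\theta_i)^2/\eta^2\le L(\ell_0^2)L(\theta_i^2)/\eta^2\le CL(\ell_0^2)$.
- If $i\ne j$ are both rare, then $\Lambda(\ell y_iy_j)=0$.

Thus Lemma A.4 applies with $N=n-1$ and $B\le C$. It gives $L(F)\ge-C\varepsilon^2$, and (9) yields (8). □

### A.5 Proof of Theorem 2(i) and (ii)

Every polynomial of degree at most $s$ that is nonnegative on $\Delta$ is a positive multiple of an $s$-test. By Lemma 2, being $s$-locally CIID is therefore equivalent to
$$L(\theta^hg)\ge0\quad\text{whenever }|h|\le T-s,\ \deg g\le s,\text{ and }g\ge0\text{ on }\Delta. \tag{10}$$
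This condition for $s$ implies the same condition for $s-1$, since one factor of $\theta^h$ can be absorbed into $g$. So we may take $s=2r$. We prove (8), assuming $\varepsilon\le1$ and using Lemma A.1 with $c=q$.

*Part (i).* Take $d=2r$. By Lemma A.1(i), $f_{<d}+C|x|^d$ is nonnegative on $\Delta$. Its degree is at most $s$, so its value under $L$ is nonnegative. Parts (ii) and (iii) of the lemma give $L(f)\ge-C\varepsilon^r$.

*Part (ii).* Condition (10) implies (2), so the case $s\le3$ is Theorem 1(i). Now let $n=2$ and $d=2r+2$, and write $x=x_1$. Since $c_1\le1/2$, we have $x\ge1/3$ whenever $\theta_1\ge1$. By Lemma A.1(i), for a large enough constant $C'$ the polynomial $G=f_{<d}+C'x^d$ is nonnegative on the whole half-line $\theta_1\ge0$.

A polynomial of degree $2r+2$ that is nonnegative on this half-line equals $S_0+\theta_1S_1$, where $S_0$ and $S_1$ are sums of squares of degrees at most $2r+2$ and $2r$ (Schmüdgen, 2017, Chapter 3). By (10), $L(\theta_1S_1)\ge0$.

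Write $S_0=\sum_p(g_p+a_px^{r+1})^2$ with $\deg g_p\le r$. Comparing leading coefficients gives $\sum_pa_p^2=C'$. By (6) and Lemma A.1(ii),
$$L\big((g_p+a_px^{r+1})^2\big)\ge L(g_p^2)-C|a_p|\,\varepsilon^{(r+1)/2}L(g_p^2)^{1/2}-Ca_p^2\varepsilon^{r+1}\ge-Ca_p^2\varepsilon^{r+1}.$$
Hence $L(G)\ge-C\varepsilon^{r+1}$. Lemma A.1(ii) and (iii) give the same bound for $L(f)$. □

### A.6 Proof of Theorem 2(iii) and Theorem 1(ii)

Each of our lower bounds perturbs a finitely supported prior by a small mass at a complex parameter. Polynomials on $\Delta$ are extended to its complex affine hull, and $\mathrm i=\sqrt{-1}$.

**Lemma A.5.** *Let $c\in\Delta$. Let $p_1,\dots,p_J,z\in\mathbb R^n$ have coordinate sum zero, and $i$-th coordinates at most $c_i/(2\sqrt T)$ in absolute value. For complex $\beta$ with $|\beta|\le1/4$, put $Z=2J+\operatorname{Re}\beta$ and*
$$L(g)=\frac1Z\Big[\sum_{j=1}^J\big(g(c+p_j)+g(c-p_j)\big)+\operatorname{Re}\big(\beta\,g(c+\mathrm iz)\big)\Big].$$
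*Then $L$ is the functional of an exchangeable forecast. If $g\ge0$ on $\Delta$ and*
$$4|\beta|\,|g(c+\mathrm iz)|\le\sum_j\min\{g(c+p_j),g(c-p_j)\}, \tag{11}$$
*then $L(\theta^hg)\ge0$ for all $|h|\le T$.*

*Proof.* We have $(c+p_j)^h(c-p_j)^h\ge(1-\frac1{4T})^T(c^h)^2\ge\frac34(c^h)^2$. So one of the two factors is at least $c^h/2$. Also $|(c+\mathrm iz)^h|\le(1+\frac1{4T})^{T/2}c^h\le2c^h$. These bounds and (11) give $L(\theta^hg)\ge0$. The constant $g=1$ satisfies (11), so $P(h)=L(\theta^h)$ is an exchangeable probability law. □

*The test.* Let $d\le k$ and $\kappa=\lfloor k/d\rfloor\ge k/(2d)$. Define the real polynomial
$$u(\xi)=\frac{(1+\mathrm i\xi/\sqrt\kappa)^\kappa-(1-\mathrm i\xi/\sqrt\kappa)^\kappa}{4\mathrm i}.$$
With $\chi=(1,-1,0,\dots,0)$, we have $u(\theta_1-\theta_2)=\sum_{h\in Y^\kappa}\varphi(h)\theta^h$, where
$$\varphi(h)=\tfrac12\operatorname{Im}\prod_l(1+\mathrm i\chi_{h_l}/\sqrt\kappa),\qquad|\varphi|\le\sqrt e/2<1 .$$
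Multiplying over $d$ disjoint blocks of periods shows that $f=u(\theta_1-\theta_2)^d$ is a $k$-test. Differentiation and the binomial theorem give
$$|u(\xi)|\le\sqrt\kappa\,|\xi|\quad(-1\le\xi\le1),\qquad u(\mathrm i\xi)/\mathrm i\ge\sqrt\kappa\,\xi/2\quad(\xi\ge0). \tag{12}$$

*The forecast.* Take $d=2r+2$, $t=1/(2\sqrt T)$ and $0<\gamma\le1/d$. In Lemma A.5 let
$$c=(\tfrac12,\tfrac12,0,\dots,0),\quad p_j=\tfrac12j\gamma t\chi\ \ (1\le j\le d),\quad z=\tfrac12t\chi,\quad\beta=-\tfrac14(-1)^{d/2}(\gamma/2)^{d-1}.$$
Choose one of the two nodes $\pm j\gamma t$ for each $j$. The chosen nodes are at least $\gamma t$ apart and within $2t$ of $\mathrm it$. So for $g\ge0$ on $\Delta$ with $\deg g\le d-1$, Lagrange interpolation of $\xi\mapsto g(c+\xi\chi/2)$ gives
$$|g(c+\mathrm iz)|\le(2/\gamma)^{d-1}\sum_j\min\{g(c+p_j),g(c-p_j)\}.$$
Thus (11) holds. Since $s\le d-1$, the forecast is $s$-locally CIID by (10).

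By (12),
$$ZL(f)\le(\sqrt\kappa\,t)^d\Big[2d(d\gamma)^d-2^{-d-2}(\gamma/2)^{d-1}\Big].$$
Fix $\gamma$, depending only on $d$, so that the bracket is negative. Since $1\le Z\le3d$ and $\kappa t^2\ge k/(8dT)$, Lemma 2 gives $\delta_k\ge c_s(k/T)^{r+1}$. Theorem 1(ii) is the case $s=2$. □

### A.7 Proof of Proposition 1

Let $t=1/(2\sqrt T)$ and $\beta=1/144$. Padding vectors with zeros, apply Lemma A.5 with
$$c=(\tfrac14,\tfrac14,\tfrac12),\qquad p_j=\tfrac{jt}3(\tfrac14,\tfrac14,-\tfrac12)\ \ (j=1,2,3),\qquad z=t(\tfrac14,-\tfrac14,0).$$
For $i\le3$, the coordinate $\theta_i$ takes the values $c_i(1\pm jt/3)$ at the real points. At the complex point it equals $c_i(1+\zeta)$ with $|\zeta|\le t$. Interpolation at three nodes, as in Section A.6 with $\gamma=1/3$, has constant 36. So (11) holds for $g=(\theta_i-a)^2$ and every real $a$. Taking $a=q_i^{(h)}$ gives reinforcement at $h$.

Now use the test of Section A.6 with $d=2$. The difference $\theta_1-\theta_2$ is zero at the real points and $\mathrm it/2$ at the complex point. By (12), $ZL(f)\le-\beta\kappa t^2/16$. Lemma 2 completes the proof. □

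### A.8 Proof of Proposition 2

Let $N=s+1\ge5$. Constants in this proof depend only on $s$.

*Step 1: An interpolation inequality.* Use variables $\xi=(a,w)\in\mathbb R^N\times\mathbb R^N$, and let $e=|w|^2-|a|^2-1$. For nonempty $S\subseteq\{1,\dots,N\}$, let $E_S$ be the subspace on which $a_i=0$ for $i\in S$ and $w_i=0$ for $i\notin S$. Let $V$ be the zero set of $e$ in $\bigcup_SE_S$. Let $\zeta=(\mathbf 1/\sqrt N,0)$, so that $e(\mathrm i\zeta)=0$. Choose a finite set $V_0\subset V$ such that every polynomial of degree at most $2s$ that vanishes on $V_0$ vanishes on $V$.

Suppose a real polynomial $g$ of degree at most $s$ vanishes at one of $\pm\xi$ for each $\xi\in V_0$. We claim that $g(\mathrm i\zeta)=0$.

The product $g(\xi)g(-\xi)$ vanishes on $V$. On $E_S$ the polynomial $e$ is irreducible and changes sign, so it divides every polynomial that vanishes on its real zeros (Bochnak, Coste, and Roy, 1998, Theorem 4.5.1). Since $e$ is even, it follows that $g=eH_S$ on $E_S$, with $\deg H_S\le s-2$.

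Because $e(0)\ne0$, the polynomials $H_S$ and $H_{S'}$ agree on $E_S\cap E_{S'}$. These are coordinate subspaces, so a monomial in variables common to both has the same coefficient in $H_S$ and $H_{S'}$. Hence a single polynomial $H$ of degree at most $s-2$ restricts to every $H_S$.

Now $g-eH$ vanishes on each $E_{\{i\}}$. So it contains no monomial in $a$ alone that omits some $a_i$. Its degree is less than $N$, so it contains no monomial in $a$ alone, and it vanishes at $\mathrm i\zeta$. This proves the claim.

For each choice of signs, evaluation at $\mathrm i\zeta$ is therefore a linear combination of the evaluations at the chosen points. There are finitely many choices, so
$$|g(\mathrm i\zeta)|\le C\sum_{\xi\in V_0}\min\{|g(\xi)|,|g(-\xi)|\}\qquad(\deg g\le s). \tag{13}$$

*Step 2: The forecast.* Let $c$ be uniform on the first $2N+1$ outcomes, and set $(a,w)=(\theta_i-c_i)_{i\le2N}$. Identify $\mathbb R^{2N}$ in this way with the zero-sum vectors supported on those outcomes. Let $t=\gamma/\sqrt T$, with $\gamma>0$ a small constant. Apply Lemma A.5 with $\{p_j\}=tV_0$ and $z=t\zeta$. Take $\beta$ to be a small constant with $\beta\,\mathrm i^N<0$. By (13), applied to $\xi\mapsto g(c+t\xi)$, the forecast is $s$-locally CIID.

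*Step 3: The test.* Define
$$Q=\prod_ia_i,\qquad\rho^2=|a|^2+|w|^2+t^2,\qquad e_t=|w|^2-|a|^2-t^2,\qquad U=e_t^2+\sum_i(a_iw_i)^2 .$$
Since $\rho^2=2|w|^2-e_t$, at real points we have $|Q|\rho^2\le C\rho^N\sqrt U$. Hence $f=Q+U+C'\rho^{2N-4}$ is nonnegative for a suitable constant $C'$. It has degree $2s-2$ and coefficients bounded independently of $T$, so a fixed positive multiple of it is a $(2s-2)$-test.

At the real points $c\pm p_j$ we have $Q=U=0$ and $\rho\le Ct$. At the complex point we have $U=\rho^2=0$ and $Q=(\mathrm it/\sqrt N)^N$. Therefore
$$ZL(f)\le Ct^{2N-4}-|\beta|N^{-N/2}t^N .$$
Since $2N-4>N$, Lemma 2 gives the result for large $T$. □

### A.9 Proof of Corollary 2

The forms with the stated representation make up a convex cone. Suppose $(\sum_i\theta_i)^{T-k}F$ is not in it. Then some nonzero linear functional $L$ on forms of degree $T$ is nonnegative on the cone and nonpositive at this form.

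Since $L$ is nonzero and nonnegative on monomials, we can normalize it so that $P(h)=L(\theta^h)$ is an exchangeable law on $Y^T$. It satisfies (2) for $|h|=T-2$, and by summation for shorter histories. By Theorem 1(i),
$$L(F)\ge\lambda-2\delta_k\ge\lambda-2C_n(k/T)^2>0,$$
which is a contradiction. □
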